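# The Largest Intersection of Hamming Balls Whose Centers Have a Given Radius

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large an intersection of Hamming balls of radius $t$ in $\mathbb Z_q^n$ can be when the centers do not fit in a ball of radius $r-1$. The number of centers and their distances are unrestricted. We prove that a binary set of radius $r$ has at most $\binom{2r}{r}$ central words, with equality only for a pair of words. For $q=2$, $t\ge r$ and $n\ge\max\{2r-1,\,12r^2(t-r)\}$, the largest intersection equals Levenshtein's number for two balls at distance $2r-1$. In this range, the number of channels needed to decode every binary $(r-1)$-error-correcting code is therefore exactly the number needed to estimate an uncoded word with at most $r-1$ errors. For each fixed $q$, all $t\ge r$ and $n\ge qr/(q-1)$, we determine the largest intersection up to a factor polynomial in $t$. Finally, when $q\ge 9r\sqrt{\ln(4r)}$, the maximum number of central words is $q^r$, and we obtain the exact largest intersection for sufficiently large $n$.

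## I. Introduction

Intersections of Hamming balls govern Levenshtein's sequence reconstruction problem [2], in which a word is recovered from several erroneous copies. Because the centers are usually codewords, the intersections have been maximized over centers with a given minimum distance. Junnila, Laihonen, Lehtilä and Padavu Devaraj [1] showed that for long words the size is controlled by two other parameters: the *radius* of the set of centers gives its order of magnitude, and the number of *central words* gives the leading coefficient. We ask how large the intersection can be when only the radius is prescribed. In particular, how many central words can a set of radius $r$ have?

We use the notation of [1]. Let $q\ge 2$, $\mathbb Z_q=\{0,\dots,q-1\}$ and $[a,b]=\{a,\dots,b\}$. The Hamming distance, weight and support are denoted by $d(\mathbf x,\mathbf y)$, $w(\mathbf x)$ and $\operatorname{supp}(\mathbf x)$. The ball $B_t(\mathbf x)\subseteq\mathbb Z_q^n$ has $V_q(n,t)$ words, where $V_q(n,t)=0$ for $t<0$. For a nonempty set $S\subseteq\mathbb Z_q^n$, let
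$$
I_t(S)=\bigcap_{\mathbf s\in S}B_t(\mathbf s),\qquad d_M(\mathbf x,S)=\max_{\mathbf s\in S}d(\mathbf x,\mathbf s),\qquad d(S)=\min_{\mathbf x\in\mathbb Z_q^n}d_M(\mathbf x,S).
$$
The number $d(S)$ is the *radius* of $S$, and $C(S)=I_{d(S)}(S)$ is its set of *central words*. The *diameter* of $S$ is the largest distance between two of its words.

Throughout, $1\le r\le n$, $t\ge r$ and $\ell=t-r$. We study
$$
K_t^q(n,r)=\max\{|I_t(S)| : S\subseteq \mathbb Z_q^n,\ d(S)\ge r\}\qquad\text{and}\qquad \gamma_q(r)=\sup_{n}K_r^q(n,r).
$$
Thus $\gamma_q(r)$ is the largest number of central words of a $q$-ary set of radius $r$.

The simplest set of radius $r$ is a pair of words at distance $2r-1$. For $q=2$ and $n\ge 2r-1$, its intersection has size
$$
L_t(n,r)=\sum_{k=0}^{2r-1}\binom{2r-1}{k}V_2\big(n-2r+1,\ t-\max\{k,2r-1-k\}\big).\tag{1}
$$
Levenshtein [2] showed that
$$
|I_t(S)|\le L_t(n,r)\quad\text{whenever } S\subseteq\mathbb Z_2^n \text{ has diameter at least } 2r-1.\tag{2}
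$$
To see this, fix $2r-1$ coordinates in which two words of $S$ differ. A word that disagrees with the first in $k$ of them disagrees with the second in the other $2r-1-k$. Its remaining coordinates are then confined to the ball counted in (1). The two middle terms of (1) give
$$
L_t(n,r)\ge\binom{2r}{r}V_2(n-2r+1,\ell).\tag{3}
$$
However, a set of radius $r$ need not contain a distant pair, and a pair is not always extremal.

**Example 1.** The set $\mathbb Z_2^r\times\{\mathbf 0\}$ has radius $r$ and diameter only $r$. For constant $t$ and $r$, its intersection has order $n^{t-r}$, whereas (2) applied to its diameter gives only $O(n^{t-\lceil r/2\rceil})$.

Next, let $q\ge3$. The sets $\{000,111\}$ and $\{000,110,220\}$ both have radius $2$. They have $6(q-1)$ and $q^2$ central words, respectively. The pair has more central words for $q\in\{3,4\}$, and the triple has more for $q\ge5$.

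We prove the following results.

- We have $\gamma_2(r)=\binom{2r}{r}$, and only pairs of words attain this value (Theorem 7).
- For $n\ge 2r-1$, we have $K_t^2(n,r)=L_t(n,r)$ if $r\le 2$ or $n\ge 12r^2(t-r)$ (Theorem 8). For the other lengths $n\ge 2r-1$, we prove only that the ratio of the two sides is at most $3(t+1)$ (Corollary 11).
- For fixed $q$ and $n\ge m=\lfloor qr/(q-1)\rfloor$, the value $K_t^q(n,r)$ equals $q^mV_q(n-m,t-r)$ up to a factor polynomial in $t$ (Theorem 10).
- If $q\ge 9r\sqrt{\ln(4r)}$, then $\gamma_q(r)=q^r$, and $K_t^q(n,r)=q^rV_q(n-r,t-r)$ once $n$ is large in terms of $q$ and $t$ (Theorems 13 and 14).

### A. Related Work

Maximum intersections under a minimum distance condition were determined for two balls in [2], for three binary balls in [3], and for several binary balls of large length in [4]. Three $q$-ary balls are treated in [1]. To our knowledge, $K_t^q(n,r)$ and $\gamma_q(r)$ have not been studied. The closest results are the following.

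- By [1, Section III], if $q$, $t$ and $|S|$ are bounded and $d(S)=r\le t$, then $|I_t(S)|=|C(S)|(q-1)^{\ell}\binom n\ell+O(n^{\ell-1})$. In general $|C(S)|$ is only shown there to be bounded. It is computed for the triples that compete for the largest intersection.

- Bezdek [5] proved that among Euclidean sets of centers with a given circumradius, a pair maximizes the volume of the intersection of congruent balls. Theorem 8 is a binary counterpart of this result. His proof uses that the circumcenter lies in the convex hull of the farthest points. In Hamming space, by contrast, a large radius may be caused by integrality alone, as for $S=\mathbb Z_2^r$.

- Finding one central word is the Closest String problem. Building on Chen, Ma and Wang [6], Fischer and Habib [7] solve the binary case in time $4^r$ times a polynomial. Their random walk repeatedly moves toward a farthest word of $S$. We borrow this walk and its drift inequality, which is (6) below. No bound on $|C(S)|$ is stated in [7], but the analysis can be adapted to give $4^r$ times a polynomial. Our exact results come from a stationary distribution of the walk, a parity extension and a stability estimate.

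- Alon, Jin and Sudakov [8, Theorem 1.1] proved the following Helly theorem. For $n>\rho$, a family of balls of radius $\rho$ in $\mathbb Z_q^n$ has a common word if every subfamily of at most $2^{\rho+1}$ balls has one. We use it only in Theorem 14.

### B. Structure of the Paper

Section II contains the exact binary results. Section III gives the estimate for general alphabets and the exact results for large alphabets. Section IV applies these to sequence reconstruction, and Section V lists the cases that remain open. Table I collects the main notation.

**Table I. Notation**

| Notation | Description |
|---|---|
| $I_t(S)$, $d(S)$, $C(S)$ | Intersection of the balls, radius and central words |
| $K_t^q(n,r)$ | Largest value of $\lvert I_t(S)\rvert$ subject to $d(S)\ge r$ |
| $\gamma_q(r)$ | Largest number of central words for radius $r$ |
| $L_t(n,r)$ | Levenshtein's number (1) |
| $\ell$, $\kappa$, $\lambda$ | The numbers $t-r$, $\ (r+1)/(2r+1)$ and $qr/(q-1)$ |

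## II. The Exact Maximum in the Binary Case

In this section, $S\subseteq\mathbb Z_2^n$ is a set with $d(S)\ge r$. We first weight the words of the space and derive a recursion for the weight at each distance from the intersection. The recursion already bounds $|C(S)|$. We then show that its bound improves when $S$ has small diameter.

### A. Weighting the Words

Let $\hat S\subseteq \mathbb Z_2^{n+1}$ be obtained by appending a parity bit to each word of $S$, so that all weights become even. Define
$$
h(\mathbf x)=d_M(\mathbf x,\hat S)\quad(\mathbf x\in\mathbb Z_2^{n+1}),\qquad Y=\{\mathbf y\in I_t(\hat S): w(\mathbf y)\equiv t \pmod 2\}.
$$
We write $\mathbf e_i$ for the word with support $\{i\}$. The following lemma shows that the extension loses nothing.

**Lemma 2.**

1. We have $|Y|=|I_t(S)|$.
2. For every $\mathbf x$ and $i$, we have $h(\mathbf x)\ge r$, $\ h(\mathbf x)\equiv w(\mathbf x)\pmod 2$ and $h(\mathbf x+\mathbf e_i)=h(\mathbf x)\pm1$.
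3. If $S$ has diameter at most $2r-2$, then so does $\hat S$.

*Proof.* Each word of $I_t(S)$ has a unique extension whose weight has the parity of $t$. Its distances to the words of $\hat S$ are at most $t+1$ and have the parity of $t$, so they are at most $t$. Conversely, deleting the last coordinate does not increase distances. This proves the first claim and the inequality $h(\mathbf x)\ge r$.

Every distance from $\mathbf x$ to a word of $\hat S$ has the parity of $w(\mathbf x)$, and it changes by one when a coordinate of $\mathbf x$ is changed. This gives the rest of the second claim. Finally, the extension rounds each distance within $S$ up to an even number. $\square$

For each $\mathbf x\in\mathbb Z_2^{n+1}$, fix a word $\mathbf s(\mathbf x)\in\hat S$ at distance $h(\mathbf x)$ from $\mathbf x$, and let $A(\mathbf x)=\operatorname{supp}(\mathbf x-\mathbf s(\mathbf x))$. Form a directed graph with the arcs $\mathbf x\to\mathbf x+\mathbf e_i$ for $i\in A(\mathbf x)$. The out-degree of $\mathbf x$ is $h(\mathbf x)\ge1$.

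Take a stationary distribution of the simple random walk on this graph, divide it by $h$, and normalize. This gives a probability distribution $\nu$ satisfying
$$
h(\mathbf x)\nu(\mathbf x)=\sum_{\mathbf x'\to\mathbf x}\nu(\mathbf x')\quad\text{for all }\mathbf x.\tag{4}
$$
Give each arc the weight $\nu$ of its initial word. By (4), the arcs entering any set of words have the same total weight as the arcs leaving it.

Let $\nu_j$ be the total weight of the words with $h(\mathbf x)=r+j$. By Lemma 2, every arc starting at a word with $h=r$ ends at a word with $h=r+1$. Summing (4) over the latter words gives $r\nu_0\le(r+1)\nu_1$, that is,
$$
\nu_0\le\kappa(\nu_0+\nu_1),\qquad\text{where }\kappa=\frac{r+1}{2r+1}.\tag{5}
$$

Consider now the pairs $(\mathbf x,\mathbf y)\in\mathbb Z_2^{n+1}\times Y$. The *level* of such a pair is $k=d(\mathbf x,\mathbf y)-\ell$. By Lemma 2, it has the parity of $h(\mathbf x)-r$. Let
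$$
a(\mathbf x,\mathbf y)=|A(\mathbf x)\cap\operatorname{supp}(\mathbf x-\mathbf y)|.
$$
Since $d(\mathbf x,\mathbf y)+h(\mathbf x)-2a(\mathbf x,\mathbf y)=d(\mathbf y,\mathbf s(\mathbf x))\le t$, a pair of level $k$ satisfies
$$
2a(\mathbf x,\mathbf y)\ge k+h(\mathbf x)-r.\tag{6}
$$
Summing over the pairs of level $k$, we define
$$
P_k=\sum\nu(\mathbf x),\qquad T_k=\sum\nu(\mathbf x)\,a(\mathbf x,\mathbf y).
$$
Only finitely many of these numbers are nonzero, and $\sum_{k\in\mathbb Z}P_k=|Y|$. The next lemma relates consecutive levels.

**Lemma 3.** For every $k\ge0$,
$$
T_{k+1}=\sum_{\text{level }k}\nu(\mathbf x)\big(h(\mathbf x)-a(\mathbf x,\mathbf y)\big).\tag{7}
$$
Moreover,
$$
\lceil k/2\rceil P_k\le T_k\qquad\text{and}\qquad T_{k+1}\le T_k+(r-k)P_k.\tag{8}
$$

*Proof.* Fix $\mathbf y\in Y$. Of the arcs starting at $\mathbf x$, exactly $a(\mathbf x,\mathbf y)$ decrease the distance to $\mathbf y$, and the others increase it. Equating the weights of the arcs entering and leaving $B_{\ell+k}(\mathbf y)$, and summing over $\mathbf y$, gives (7).

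By (6), a pair of level $k$ has $a\ge\lceil k/2\rceil$ and $h-a\le a+r-k$. Together with (7), this gives (8). $\square$

To solve the recursion, define for $0\le k\le 2r$
$$
\alpha_k=\lceil k/2\rceil,\qquad\beta_k=r-\lfloor k/2\rfloor,\qquad\pi_k=\binom r{\lfloor k/2\rfloor}\binom r{\lceil k/2\rceil}.
$$
Then $\beta_k-\alpha_k=r-k$, and $\beta_k\pi_k=\alpha_{k+1}\pi_{k+1}$ for $k<2r$. By Vandermonde's identity,
$$
\Pi:=\sum_{k=0}^{2r}\pi_k=\binom{2r}{r}+\binom{2r}{r+1}=\frac1\kappa\binom{2r}{r}.\tag{9}
$$

**Lemma 4.** For $1\le m\le 2r$, we have
$$
\sum_{k\ge m}P_k\le c_mT_m,\qquad\text{where } c_m=\frac{\pi_m+\dots+\pi_{2r}}{\alpha_m\pi_m}.
$$

*Proof.* We have $c_{2r}=1/r$, and we set $c_k=1/r$ also for $k>2r$. Then
$$
\alpha_kc_k=1+\beta_kc_{k+1}\qquad(1\le k\le 2r).
$$
The numbers $\alpha_k$ are nondecreasing, and the numbers $\beta_k$ are nonnegative and nonincreasing. Hence a downward induction starting from $c_{2r}=c_{2r+1}$ shows that $c_k\ge c_{k+1}$ for all $k\ge1$.

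By (8),
$$
P_k+c_{k+1}T_{k+1}\le c_{k+1}T_k+\big(1+(r-k)c_{k+1}\big)P_k.
$$
For $k\le 2r$, the coefficient of $P_k$ on the right equals $\alpha_k(c_k-c_{k+1})$, which is nonnegative, and $\alpha_kP_k\le T_k$. For $k>2r$, that coefficient is negative and $c_k=c_{k+1}$. In both cases,
$$
P_k+c_{k+1}T_{k+1}\le c_kT_k.
$$
Summing over $k\ge m$ proves the claim. $\square$

### B. Sets of Small Diameter

In view of (2), it remains to study sets of diameter at most $2r-2$. No such set has radius at least $r$ when $r=1$. We treat $r=2$ directly.

**Lemma 5.** If $r=2$ and $S$ has diameter at most $2$, then $|I_t(S)|\le4V_2(n-2,\ell)$.

*Proof.* After a translation, $\mathbf 0\in\hat S$. The supports of the other words of $\hat S$ are pairwise intersecting sets of size two. They have no common element $i$, since this would give $h(\mathbf e_i)\le1$. Hence they form a triangle on three coordinates.

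Deleting one of these coordinates maps $\hat S$ onto $\mathbb Z_2^2\times\{\mathbf 0\}$, up to the order of the coordinates. The deletion is injective on $Y$, and it maps $Y$ into $I_t(\mathbb Z_2^2\times\{\mathbf 0\})$. The latter set has $4V_2(n-2,t-2)$ words. $\square$

The following stability estimate is the main step for $r\ge 3$. A small diameter forces a loss at level $2$, and Lemma 4 passes this loss on to all higher levels.

**Lemma 6.** Let $r\ge3$ and $n\ge8r\ell$. If $S$ has diameter at most $2r-2$, then
$$
|I_t(S)|\le\Big(1-\frac1{6r}\Big)\binom{2r}{r}V_2(n,\ell).
$$

*Proof.* Write $W=\kappa\binom n\ell$.

**Step 1: $T_1\le rW$.** By (7), $T_1$ is the total weight of the triples $(\mathbf x,\mathbf y,i)$ with $d(\mathbf x,\mathbf y)=\ell$, $\ i\in A(\mathbf x)$ and $x_i=y_i$, each having weight $\nu(\mathbf x)$. By parity, $h(\mathbf x)=r+2j$ for some $j\ge0$.

Fix $\mathbf x$ and $i$. The set $\operatorname{supp}(\mathbf x-\mathbf y)$ consists of $\ell$ of the $n$ coordinates other than $i$. By (6), at least $j$ of them lie in $A(\mathbf x)\setminus\{i\}$. Hence the number of choices for $\mathbf y$ is at most
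$$
\binom{r+2j-1}{j}\binom{n-j}{\ell-j}\le\binom{r+2j-1}{j}\Big(\frac\ell n\Big)^j\binom n\ell .
$$
When $j$ increases by one, the first binomial coefficient is multiplied by
$$
\frac{r+2j+1}{r+j}\cdot\frac{r+2j}{j+1}\le2r,
$$
so it is at most $(2r)^j$. There are $r+2j\le2^jr$ choices for $i$. Since $4r\ell/n\le\frac12\le\kappa$, we obtain from (5) that
$$
T_1\le r\binom n\ell\Big(\nu_0+\sum_{j\ge1}\Big(\frac{4r\ell}n\Big)^j\nu_{2j}\Big)\le rW.
$$
By (8), it follows that
$$
P_1\le rW\qquad\text{and}\qquad T_2\le T_1+(r-1)P_1\le r^2W.
$$

**Step 2: $P_2\le(r^2-r/2)W$.** Every pair of level $2$ has $a\ge1$. Hence $2P_2\le T_2+Q$, where $Q$ is the total weight of the pairs of level $2$ with $a=1$. By (6), these pairs have $h(\mathbf x)=r$.

Fix $\mathbf x$ with $h(\mathbf x)=r$, and fix $i\in A(\mathbf x)$. By Lemma 2, $h(\mathbf x+\mathbf e_i)=r+1$. So there is $\mathbf s'\in\hat S$ such that $A'=\operatorname{supp}(\mathbf x-\mathbf s')$ has size $r$ and does not contain $i$. The diameter condition gives
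$$
|A'\setminus A(\mathbf x)|=\tfrac12d(\mathbf s',\mathbf s(\mathbf x))\le r-1.
$$
Suppose that $\mathbf y\in Y$, that $d(\mathbf x,\mathbf y)=\ell+2$, and that $\operatorname{supp}(\mathbf x-\mathbf y)$ meets $A(\mathbf x)$ exactly in $i$. This support must meet $A'$, since otherwise $d(\mathbf y,\mathbf s')=t+2$. It therefore contains $i$, an element of $A'\setminus A(\mathbf x)$ and $\ell$ further coordinates. This leaves at most $(r-1)\binom n\ell$ choices for $\mathbf y$. Consequently,
$$
Q\le r(r-1)\nu_0\binom n\ell\le r(r-1)W,
$$
and the claim of Step 2 follows from $T_2\le r^2W$.

**Step 3: summing the levels.** Let $\varepsilon=\frac{r-2}{2r(r-1)}$. By (8) and the previous steps,
$$
T_3\le T_2+(r-2)P_2\le(1-\varepsilon)r^2(r-1)W.
$$
Since $\alpha_3\pi_3=r^2(r-1)$ and $\pi_0+\pi_1+\pi_2=1+r+r^2$, Lemma 4 gives
$$
\sum_{k\ge1}P_k\le\Big(r+r^2-\frac r2+(1-\varepsilon)(\Pi-1-r-r^2)\Big)W\le\big((1-\varepsilon)\Pi-1\big)W.
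$$
The last inequality holds because $(r-2)(r^2+r+1)\le r^2(r-1)$, that is, $\varepsilon(1+r+r^2)\le r/2$.

Deleting the last coordinate is injective on $Y$. Thus every ball of radius $\ell$ contains at most $V_2(n,\ell)$ words of $Y$, and $\sum_{k\le0}P_k\le V_2(n,\ell)$. Using (9), we conclude that
$$
|Y|\le\Big((1-\varepsilon)\binom{2r}{r}+1-\kappa\Big)V_2(n,\ell).
$$
For $r\ge3$, we have $\varepsilon\ge\frac1{4r}$ and $1-\kappa\le\frac12\le\frac1{12r}\binom{2r}{r}$. The lemma follows. $\square$

### C. The Maximum Intersection

We can now determine the largest number of central words and the sets attaining it.

**Theorem 7.** If $S\subseteq\mathbb Z_2^n$ has radius $r\ge1$, then
$$
|C(S)|\le\binom{2r}{r}.
$$
Equality holds if and only if $S$ consists of two words at distance $2r-1$ or $2r$.

*Proof.* Take $t=r$. Then $Y$ is the set of words with $h=r$, and the only pairs of nonpositive level are the pairs $(\mathbf y,\mathbf y)$. Hence $P_0=\nu_0$, and $T_1=r\nu_0$ by (7). Lemma 4 with $m=1$, together with (5) and (9), gives
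$$
|C(S)|=|Y|\le\nu_0+(\Pi-1)\nu_0\le\kappa\Pi=\binom{2r}{r}.
$$

Let $m\in\{2r-1,2r\}$. The central words of the pair $\{\mathbf 0,1^m0^{n-m}\}$ are the words supported in $[1,m]$ with weight $\lfloor m/2\rfloor$ or $\lceil m/2\rceil$. There are $\binom{2r}{r}$ of them, so this pair attains equality.

Conversely, suppose that $S$ attains equality. Its diameter is at most $2r$, and it is at least $2r-1$ by Lemmas 5 and 6. We may therefore assume that $S$ contains the above pair, and then $S$ has the same central words as the pair.

Let $\mathbf s\in S$. By the symmetry exchanging the two words of the pair, we may assume that $\mathbf s$ has at most $\lfloor m/2\rfloor$ ones in $[1,m]$. Some central word of weight $r$ then has support disjoint from that of $\mathbf s$. Its distance to $\mathbf s$ is $r+w(\mathbf s)$, so $\mathbf s=\mathbf 0$. Hence $S$ is the pair. $\square$

The next theorem shows that, in the stated range, the diameter condition in (2) can be weakened to a condition on the radius.

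**Theorem 8.** Let $t\ge r\ge1$ and $n\ge2r-1$. If $r\le2$ or $n\ge12r^2(t-r)$, then
$$
K_t^2(n,r)=L_t(n,r).
$$

*Proof.* A pair at distance $2r-1$ gives the lower bound. By (2), it suffices to prove the upper bound when $r\ge2$ and $S$ has diameter at most $2r-2$.

If $r=2$, then Lemma 5 gives
$$
|I_t(S)|\le4V_2(n-3,\ell)+4V_2(n-3,\ell-1)\le6V_2(n-3,\ell)+2V_2(n-3,\ell-1)=L_t(n,2).
$$

Let $r\ge3$. A uniformly random word of $B_\ell(\mathbf 0)$ is nonzero in a given coordinate with probability at most $\ell/n$. By the union bound and $n\ge12r^2\ell$,
$$
V_2(n-2r+1,\ell)\ge\Big(1-\frac{(2r-1)\ell}{n}\Big)V_2(n,\ell)>\Big(1-\frac1{6r}\Big)V_2(n,\ell).
$$
Now (3) and Lemma 6 give $|I_t(S)|<L_t(n,r)$. $\square$

For fixed $r$, Theorem 8 allows $t$ to grow linearly with $n$.

## III. Results for General Alphabets

For general $q$, we replace the stationary distribution by a word that maximizes an exponentially weighted sum. Write $\lambda=qr/(q-1)$. The following lemma is used in both subsections.

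**Lemma 9.** Let $0<\theta<1$, and let $\omega$ be a nonnegative function on $\mathbb Z_q^n$ that is not identically zero. Let $\mathbf x$ maximize $\sum_{\mathbf y}\omega(\mathbf y)\theta^{d(\mathbf x,\mathbf y)}$, and choose $\mathbf y$ at random with probability proportional to its term in this sum. Let $\mathbf s$ satisfy $d(\mathbf x,\mathbf s)\ge r$, and let $\mu$ be the expected number of coordinates $i$ with $y_i=s_i\ne x_i$. Then
$$
\mathbb E\big[d(\mathbf x,\mathbf y)-d(\mathbf s,\mathbf y)\big]\le-\max\left\{\frac{(1-\theta)r}{1+(q-1)\theta},\ \Big(\frac1\theta-1\Big)\mu\right\}.
$$

*Proof.* Change $x_i$ to a symbol $b\ne x_i$. The terms with $y_i=b$ are divided by $\theta$, those with $y_i=x_i$ are multiplied by $\theta$, and the others are unchanged. Since the sum does not increase,
$$
\Pr(y_i=b)\le\theta\Pr(y_i=x_i).
$$
Summing over $b$ gives $\Pr(y_i=x_i)\ge1/(1+(q-1)\theta)$.

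The expectation in the statement equals
$$
\sum_{i:\,x_i\ne s_i}\big(\Pr(y_i=s_i)-\Pr(y_i=x_i)\big).
$$
This sum has at least $r$ terms. Each of them is at most $-(1-\theta)\Pr(y_i=x_i)$, and also at most $-(1/\theta-1)\Pr(y_i=s_i)$. Both bounds follow. $\square$

### A. The Maximum up to a Polynomial Factor

The next theorem shows that a repetition code of length $\lfloor\lambda\rfloor$, padded with zeros, is extremal up to a polynomial factor for every $t$.

**Theorem 10.** Let $q\ge2$, $t\ge r\ge1$ and $n\ge m=\lfloor\lambda\rfloor$. Then
$$
\frac{q^m}{(m+1)^{q-1}}\,V_q(n-m,\ell)\le K_t^q(n,r)\le3\sqrt{\ell+1}\;q^{\lambda}\,V_q(n-m,\ell).
$$

*Proof.* For the lower bound, take $S=\{b^m0^{n-m}:b\in\mathbb Z_q\}$. Its radius is
$$
m-\lfloor m/q\rfloor=\lceil m(q-1)/q\rceil=r.
$$
A word is central if it vanishes outside $[1,m]$ and its symbols are distributed as evenly as possible within $[1,m]$. Such words are counted by the largest multinomial coefficient, which is at least $q^m/(m+1)^{q-1}$. Changing at most $\ell$ of their last $n-m$ coordinates gives words of $I_t(S)$. This proves the lower bound.

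For the upper bound, let $d(S)\ge r$ and $0<z\le1$. For $z\le\theta\le1$, define
$$
F(\theta)=\max_{\mathbf x}\sum_{\mathbf y\in\mathbb Z_q^n}(z/\theta)^{d_M(\mathbf y,S)}\,\theta^{d(\mathbf x,\mathbf y)}.
$$
This is the maximum of finitely many Laurent polynomials in $\theta$. Hence $F$ is continuous, and $[z,1]$ splits into finitely many intervals, on each of which a single word $\mathbf x$ attains the maximum.

Inside such an interval, choose $\mathbf s\in S$ with $d(\mathbf x,\mathbf s)\ge r$. Since $d_M(\mathbf y,S)\ge d(\mathbf s,\mathbf y)$, Lemma 9 gives
$$
\frac{F'(\theta)}{F(\theta)}=\frac1\theta\,\mathbb E\big[d(\mathbf x,\mathbf y)-d_M(\mathbf y,S)\big]\le-r\Big(\frac1\theta-\frac q{1+(q-1)\theta}\Big).
$$
We have $F(z)=(1+(q-1)z)^n$. Integrating from $z$ to $1$ yields
$$
\sum_{\mathbf y}z^{d_M(\mathbf y,S)}=F(1)\le z^rq^{\lambda}(1+(q-1)z)^{n-\lambda}.
$$
With $n'=n-m$, it follows that
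$$
|I_t(S)|\le q^\lambda z^{-\ell}(1+(q-1)z)^{n'}.\tag{10}
$$
It remains to choose $z$.

- If $\ell=0$, let $z\to0$. This gives $|I_r(S)|\le q^\lambda$.
- If $0<\ell\le n'(q-1)/q$, take $z=\ell/((q-1)(n'-\ell))$. The factor multiplying $q^\lambda$ in (10) becomes
$$
(q-1)^\ell\frac{n'^{\,n'}}{\ell^\ell(n'-\ell)^{n'-\ell}}\le\sqrt{8\ell}\,(q-1)^\ell\binom{n'}{\ell},
$$
by the standard estimate for binomial coefficients [9, Chapter 10, Lemma 7].
- If $\ell>n'(q-1)/q$, take $z=1$. A median of a binomial distribution is at most the ceiling of its mean [10], so $q^{n'}\le2V_q(n',\ell)$.

In each case, the upper bound follows. $\square$

For $q=2$, the theorem covers the lengths left out of Theorem 8.

**Corollary 11.** For all $t\ge r\ge1$ and $n\ge2r-1$,
$$
L_t(n,r)\le K_t^2(n,r)\le3(t+1)L_t(n,r).
$$

*Proof.* The lower bound is given by a pair. Recall that $4^r\le2\sqrt r\binom{2r}{r}$. If $n\ge2r$, then Theorem 10 and (3) give
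$$
K_t^2(n,r)\le6\sqrt{r(\ell+1)}\,L_t(n,r)\le3(t+1)L_t(n,r).
$$
If $n=2r-1$, then $K_t^2(n,r)\le2^{2r-1}\le\sqrt r\,L_t(n,r)$. $\square$

**Remark 12.** Theorem 8 does not extend to any fixed $q\ge3$. A $q$-ary pair at distance $2r$ has $\binom{2r}{r}$ central words, and a pair at distance $2r-1$ has
$$
\binom{2r}{r}+(q-2)(2r-1)\binom{2r-2}{r-1}.
$$
These numbers grow as $4^{r+o(r)}$. By Theorem 10, $\gamma_q(r)$ has the exponential growth rate $q^{q/(q-1)}$, which exceeds $4$.

### B. Large Alphabets

When $q$ is somewhat larger than $r$, we can again find the exact maximum. Suppose that $d(S)=r$ and that the words of $S$ agree outside a set of $r$ coordinates. On these coordinates, every word differs completely from some word of $S$. Therefore,
$$
|I_t(S)|=q^rV_q(n-r,\ell).\tag{11}
$$
An example is $S=\mathbb Z_q^r\times\{\mathbf 0\}$.

**Theorem 13.** Let $r\ge1$ and $q\ge9r\sqrt{\ln(4r)}$. If $S\subseteq\mathbb Z_q^n$ has radius $r$, then $|C(S)|\le q^r$. Equality holds if and only if the words of $S$ agree outside some set of $r$ coordinates.

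*Proof.* By (11), it suffices to derive a contradiction from the assumptions that $|C(S)|\ge q^r$ and that no such set of coordinates exists. For $0<\theta\le1$, let
$$
G(\theta)=\max_{\mathbf x}\sum_{\mathbf y\in C(S)}\theta^{d(\mathbf x,\mathbf y)}.
$$
Then $G(1)=|C(S)|$, and $G(\theta)\to1$ as $\theta\to0$.

Let $\mathbf x$ attain the maximum, and choose $\mathbf s\in S$ with $d(\mathbf x,\mathbf s)\ge r$. As in the proof of Theorem 10, $\theta G'(\theta)/G(\theta)=\mathbb E\,d(\mathbf x,\mathbf y)$ for all but finitely many $\theta$. Since $d(\mathbf s,\mathbf y)\le r$ for every central word $\mathbf y$, Lemma 9 gives
$$
\frac{\theta G'(\theta)}{G(\theta)}\le\frac{rq\theta}{1+(q-1)\theta}\le r
\qquad\text{and}\qquad
\frac{\theta G'(\theta)}{G(\theta)}\le r-\Big(\frac1\theta-1\Big)\mu.\tag{12}
$$
Integrating the first two bounds over $(0,\theta]$ and $[\theta,1]$, respectively, we obtain
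$$
(q\theta)^r\le G(\theta)\le(1+(q-1)\theta)^\lambda.\tag{13}
$$

We claim that $\mu\ge1/2$ whenever $3r/q\le\theta<1$. Let $A=\operatorname{supp}(\mathbf x-\mathbf s)$, and let $C_0$ consist of the central words that differ from $\mathbf s$ in every coordinate of $A$. Then $\mu\ge\Pr(\mathbf y\notin C_0)$, so we may assume that $C_0$ is nonempty. In that case $|A|=r$, and every word of $C_0$ agrees with $\mathbf s$, and hence with $\mathbf x$, outside $A$.

By assumption, some $\mathbf s'\in S$ differs from $\mathbf x$ outside $A$. Every word of $C_0$ is within distance $r$ of $\mathbf s'$, so it agrees with $\mathbf s'$ in at least one coordinate of $A$. Using (13), we get
$$
\Pr(\mathbf y\in C_0)\le\frac{r(1+q\theta)^{r-1}}{(q\theta)^r}\le\frac13\Big(1+\frac1{3r}\Big)^{r-1}\le\frac{\exp(1/3)}{3}<\frac12 .
$$
This proves the claim.

Put $u=q/(3r)$. Integrating the last bound of (12) over $[1/u,1]$ and applying (13) at $\theta=1/u$ gives
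$$
\begin{aligned}
\ln|C(S)|&\le\lambda\ln(1+3r)+r\ln u-\tfrac12(u-1-\ln u)\\
&\le r\ln q+\frac13+\frac{r\ln(4r)}{q-1}-\tfrac12(u-1-\ln u).
\end{aligned}
$$
The hypothesis on $q$ implies that $u>3.5$, that $q-1\ge8q/9$ and that $\ln(4r)\le q^2/(81r^2)$. Hence $r\ln(4r)/(q-1)\le u/24$. The function
$$
\tfrac12(u-1-\ln u)-\frac u{24}-\frac13
$$
is positive at $u=3.5$ and increasing for larger $u$. Thus $|C(S)|<q^r$, a contradiction. $\square$

We now pass from central words to balls of any fixed radius. The counting argument follows [1, Section III], and the Helly theorem of [8] removes the restriction on $|S|$.

**Theorem 14.** Fix $q\ge2$ and $t\ge r\ge1$. As $n\to\infty$,
$$
K_t^q(n,r)=\big(\gamma_q(r)+O(1/n)\big)V_q(n,\ell).
$$
If $q\ge9r\sqrt{\ln(4r)}$, then $K_t^q(n,r)=q^rV_q(n-r,\ell)$ for all sufficiently large $n$.

*Proof.* By (10), $\gamma_q(r)\le q^\lambda$, so the supremum defining $\gamma_q(r)$ is attained at some length $n_0$. Padding an extremal set with zeros gives
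$$
K_t^q(n,r)\ge\gamma_q(r)V_q(n-n_0,\ell)\qquad(n\ge n_0).
$$

Conversely, let $d(S)\ge r$ and $\mathbf v\in I_t(S)$. By the Helly theorem with $\rho=r-1$, there is $S'\subseteq S$ with $|S'|\le2^r$ and $d(S')\ge r$. The words of $S'$ agree with $\mathbf v$ outside a set $D$ of at most $t2^r$ coordinates.

A word of $I_t(S')$ differs from $\mathbf v$ in at most $\ell$ coordinates outside $D$. If it differs in exactly $\ell$ of them, then its restriction to $D$ is the restriction of a word of $I_r(S')$. Therefore,
$$
|I_t(S)|\le|I_t(S')|\le|I_r(S')|\,V_q(n,\ell)+q^{t2^r}V_q(n,\ell-1).\tag{14}
$$
As $|I_r(S')|\le\gamma_q(r)$, the first claim follows.

Let $q\ge9r\sqrt{\ln(4r)}$. By Theorem 13, either $S'$ satisfies (11), or $|I_r(S')|\le q^r-1$. In the latter case, the right side of (14) is smaller than $q^rV_q(n-r,\ell)$ for large $n$. The set $\mathbb Z_q^r\times\{\mathbf 0\}$ attains the bound. $\square$

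## IV. Reconstruction Without a Code

Suppose that an arbitrary word $\mathbf x\in\mathbb Z_q^n$ is sent through $N$ channels. Each channel makes at most $t$ substitutions, and the outputs are distinct. A decoder *estimates with at most $e$ errors* if it always returns a word within distance $e$ of $\mathbf x$. The following theorem identifies the number of channels required.

**Theorem 15.** Let $0\le e<\min\{t,n\}$. Estimation with at most $e$ errors is possible if and only if $N\ge K_t^q(n,e+1)+1$.

*Proof.* If $U$ is the set of outputs, then the possible transmitted words form the set $I_t(U)$. A valid estimate exists exactly when $d(I_t(U))\le e$. If $d(I_t(U))\ge e+1$, then the inclusion $U\subseteq I_t(I_t(U))$ gives $N\le K_t^q(n,e+1)$.

Conversely, let $N\le K_t^q(n,e+1)$. Choose $S$ with $d(S)\ge e+1$ and a subset $U\subseteq I_t(S)$ of size $N$. Then $S\subseteq I_t(U)$, so no estimate is valid for $U$. $\square$

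Combining this with Theorem 8 and Corollary 11 gives the following statement.

**Corollary 16.** Let $q=2$, $\ 0\le e<t$ and $n\ge2e+1$. Then $3(t+1)L_t(n,e+1)+1$ channels suffice for estimation with at most $e$ errors. If $e\le1$ or $n\ge12(e+1)^2(t-e-1)$, then the least sufficient number is exactly
$$
L_t(n,e+1)+1 .
$$

This is the number that Levenshtein [2] found for the unique reconstruction of every binary $e$-error-correcting code. In the range of the exact formula, such a code can therefore be decoded in two separate stages without extra channels. First one computes an estimate from the outputs, with no knowledge of the code. Then one applies an ordinary decoder of the code, once, to this estimate.

More generally, suppose that each ball of radius $e$ contains at most $M$ codewords. The same number of channels then gives a list of at most $M$ codewords. Such codes were considered in [4, Section 5], where longer lists, such as lists of size $2^{t-e}M$, are obtained from fewer channels.

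The situation is different for a fixed $q\ge3$. Fix $t>e$ and let $n\to\infty$. By Theorem 14 and Remark 12, estimation requires more channels than the reconstruction of an $e$-error-correcting code when $e$ is large. The limiting ratio of the two numbers grows exponentially with $e$.

## V. Conclusion

We considered the largest intersection of Hamming balls whose centers have radius at least $r$. In the binary case, a set of radius $r$ has at most $\binom{2r}{r}$ central words, and a pair of centers maximizes the intersection when $n\ge\max\{2r-1,\,12r^2(t-r)\}$. For $q\ge9r\sqrt{\ln(4r)}$, the maximum number of central words is $q^r$. For every fixed alphabet and $n\ge\lfloor qr/(q-1)\rfloor$, a padded repetition code is extremal up to a factor polynomial in $t$.

Two questions remain open. We expect that $K_t^2(n,r)=L_t(n,r)$ for all $n\ge2r-1$, but for $r\ge3$ and $n<12r^2(t-r)$ we have proved this only up to the factor $3(t+1)$. We also do not know $\gamma_q(r)$ exactly when $3\le q<9r\sqrt{\ln(4r)}$. Example 1 and Remark 12 suggest that several kinds of sets compete in this range. The case $q=4$ is of particular interest for DNA storage.
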